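# The Complexity of Absolute Value Equations with Prescribed Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian proved that the absolute value equation $Ax+B|x|=b$ is NP-hard. We determine for which singular values this hardness occurs. Prescribe any $n$ rational singular values, not all zero and at least one below 1. Then every partition problem with at most $n/2-2$ items reduces in polynomial time to an equation $Ax-|x|=b$ whose matrix has exactly these singular values. All other lists are known to be tractable. We extend this dichotomy to rectangular pairs $(A,B)$ with prescribed rational generalized singular values. On the hard side we find the exponent of the optimal running time, up to a constant factor and assuming the Exponential Time Hypothesis. It depends only on $n$ and two ranks. For $Ax-|x|=b$ with singular values in a fixed separated range, we determine in the same sense the cost of reaching a residual $\epsilon$, for $\epsilon$ below a fixed inverse power of $n$.

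**Keywords:** absolute value equations, singular values, NP-hardness, complexity dichotomy

## 1. Introduction

Our subject is the cost of solving the absolute value equation (AVE)

$$Ax+B|x|=b, \tag{1}$$

with $A,B\in R^{m\times n}$, and its square *standard form*

$$Ax-|x|=b. \tag{2}$$

Mangasarian [10, Proposition 2] proved that (1), and in fact (2), is NP-hard. On the other side, (2) is uniquely solvable when all singular values of $A$ exceed 1 [11], and it is a convex quadratic program when none is below 1. We show that, apart from $A=0$, no other rational list of singular values makes (2) tractable. For example, (2) is NP-hard for the list $(0.99,100,\ldots,100)$, and also when $A$ is a fixed rational multiple $\sigma\in(0,1)$ of an orthogonal matrix.

For the rectangular equation (1) the role of the list is played by a *type*, defined in Section 2. Each type is either easy or hard. Put $r=\operatorname{rank}[A\ B]$ and

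$$\rho=\min\{r,2n-r\},\qquad d=n-r+\operatorname{rank}B,\qquad \Phi=\sum_{i=0}^{d}\binom{\rho}{i}. \tag{3}$$

Our main result, in Section 3, embeds partition problems with $\Omega(\log\Phi)$ items in every hard rational type. Section 4 solves the easy types in polynomial time, and all types in time $\Phi^{O(1)}$ times a polynomial. Section 5 determines, for suitably separated singular values, how much accuracy the hardness of (2) requires. Section 6 lists some remaining questions.

Earlier reductions choose the matrix themselves. The matrix in [10] has rank two, and that in the survey [5, Theorem 1] has rank one. Hladík [4] proved several further hardness results for rank one, and Sumita, Kakimura and Makino [16] proved hardness for sparse complementarity problems. Closest in spirit is the theorem of Pardalos and Vavasis [14] that quadratic programming with one negative eigenvalue is NP-hard, recently extended to the simplex and the box [18]. Those results do not transfer directly, because in the quadratic program of an AVE the same matrix determines both the objective and the constraints. For a single piecewise linear function of few variables, Froese et al. [3] proved lower bounds related to one case of ours. We know of no earlier hardness theorem for AVEs with arbitrarily prescribed singular values. Our algorithms combine known techniques, which are credited where they are used.

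As to notation, a prime denotes transposition, $e$ is a vector of ones, and $|x|$ and the positive part $x_+$ are taken componentwise. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and for the matrix norms they induce. Logarithms are to base 2. Inputs to algorithms are rational and time is counted in bit operations. The Exponential Time Hypothesis (ETH) asserts that 3-SAT cannot be solved in time subexponential in the number of variables.

## 2. Types and Source Problems

Apply the generalized singular value decomposition [13] to $(A',B')$. It shows that nonsingular row operations bring (1) to the form

$$\begin{array}{rcll}
\sigma_ju_j'x-v_j'|x|&=&\tilde b_j,&j=1,\ldots,s,\\
u_{s+j}'x&=&\tilde b_{s+j},&j=1,\ldots,p,\\
v_{s+j}'|x|&=&\tilde b_{s+p+j},&j=1,\ldots,q,
\end{array} \tag{4}$$

together with $m-r$ equations whose left sides vanish. Here the $u_j$ are orthonormal, the $v_j$ are orthonormal, and $\sigma_j>0$. Put $f=n-\operatorname{rank}A$ and $g=n-\operatorname{rank}B$. Then

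$$n=s+p+f=s+q+g,\qquad r=s+p+q.$$

The $\sigma_j^2$ are the positive $\lambda$ at which the rank of $AA'-\lambda BB'$ falls below $r$, counted with multiplicity. So the pair $(A,B)$ determines its **type**

$$\tau=(\sigma_1,\ldots,\sigma_s;\ p,q,f,g).$$

Every list with $p+f=q+g$ occurs as a type. Since $p-g=q-f$, the quantities in (3) are

$$\rho=s+\min\{q,f\}+\min\{p,g\},\qquad d=s+f=n-p. \tag{5}$$

A type is *rational* if all $\sigma_j$ are rational. When it is an input, the $\sigma_j$ are written in binary and the four counts in unary.

For the standard form (2) we have $p=g=0$ and $\Phi=2^n$. The $\sigma_j$ are then the nonzero singular values of $A$, and $q=f$ counts the zero ones.

Call each $\sigma_j<1$ a *small value* of $\tau$, and call 0 a small value if $\min\{q,f\}\ge1$. A type is **hard** if $A\neq0$, that is $s+p\ge1$, and it has a small value. Otherwise it is **easy**.

We shall often use *padding*. Suppose that the $\sigma_j$ of a type $\tilde\tau$ form a sublist of those of $\tau$, and that each of its four counts is at most that of $\tau$. The difference is again a type. Given an AVE of type $\tilde\tau$, append in new variables the system (4) of the difference type, with coordinate vectors for $u_j,v_j$ and zero right side. The result has type $\tau$ and is solvable exactly when the given AVE is. For (2) this amounts to appending a diagonal block.

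Our reductions start from the *selection problem*. Given an integer matrix $H\in R^{l\times k}$ and finite sets $W_1,\ldots,W_k$ of integers, it asks for a solution of

$$Hw=0,\qquad w\in W_1\times\cdots\times W_k. \tag{6}$$

The *partition problem* is the case where $H=a'$ is a single positive row and all $W_j=\{-1,1\}$. A *sign system of size $h$* is the case $l=k=h$, $\|H\|_\infty\le4$ and $W_j=\{-1,1\}$.

Sign systems are NP-hard, and under ETH they cannot be solved in time $2^{o(h)}$. Indeed, this holds for 3-SAT with $h$ variables and clauses by the sparsification lemma [8], and 3-SAT reduces with linear size to one-in-three satisfiability [15]. Give the literals the values $\pm1$, introduce one common variable $w_0$, and require the three literals of each clause to sum to $-w_0$. By symmetry one may take $w_0=1$.

In a sign system, any group of rows $H_1,\ldots,H_t$ can be *merged* into the single row $\sum_i5^{i-1}H_i$. This preserves the solutions, because each $H_iw$ is an integer in $[-4,4]$. Merging all rows shows that the same two lower bounds hold for partition problems with $h$ items of $O(h)$ bits.

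## 3. Hardness for Prescribed Singular Values

We need three constructions. The first is for types with many zero singular values. It is a rational version, with several rows, of the reduction in [5].

**Lemma 1** *Let all $W_j=\{-1,1\}$ in (6), and let $\sigma_1,\ldots,\sigma_l$ be positive rationals. One can construct in polynomial time a rational equation (2), with these singular values and $k+2l$ zero ones, that has the following properties. If (6) is solvable, it has a solution of norm $\sqrt k$. Otherwise its residual has norm at least $(1+\|H\|^2)^{-1}(1+1/\min_j\sigma_j)^{-1}$ at every point.*

**Proof:** Put $\Sigma=\operatorname{diag}(\sigma_j)$ and

$$X=\begin{bmatrix}2H'\\ I-HH'\end{bmatrix}(I+HH')^{-1}.$$

Then $X'X=I$. For $z\in R^{k+l}$ and $y^1,y^2\in R^l$, consider

$$|z|=(e,0),\qquad |y^1|=\tfrac35\Sigma X'z,\qquad |y^2|=-\tfrac45\Sigma X'z.$$

This is an equation (2) with the stated singular values. A solution $w$ of (6) gives the solution $z=(w,0)$, $y^1=y^2=0$.

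Conversely, let the residual at some point have norm $\epsilon$. The first block gives a sign vector $w$ with $\|z-(w,0)\|\le\epsilon$. The other two give $\|\Sigma X'z\|\le2\epsilon$. Since $X'(w,0)=2(I+HH')^{-1}Hw$, we obtain

$$\|Hw\|\le(1+\|H\|^2)(1+1/\min_j\sigma_j)\,\epsilon.$$

If (6) is unsolvable, the left side is at least 1. ∎

The second construction is for types in which $p$, $f$ and $g$ are large. For a set $W=\{w_0<\cdots<w_N\}$, let $\hat w_i=(w_{i-1}+w_i)/2$, $i=1,\ldots,N$, be its midpoints.

**Lemma 2** *Let $H=e'$ and $|W_j|=N+1$ in (6). Let $M=k(2N+1)+1$, and let $\sigma\in[0,1)$ be rational. One can construct in polynomial time a rational AVE that is solvable exactly when (6) is. Its type is $(\sigma;M-k,0,k,M)$ if $\sigma>0$, and $(\emptyset;M-k,1,k+1,M)$ if $\sigma=0$.*

**Proof:** A comparison of slopes shows that $\operatorname{dist}(\theta,W)$ differs by a constant from $\sum_{i=0}^N|\theta-w_i|-\sum_{i=1}^N|\theta-\hat w_i|$. Hence

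$$F(\theta):=\sum_j\operatorname{dist}(\theta_j,W_j)+|e'\theta|=\sum_{i=1}^M\pm|y_i|+\text{constant},$$

where $y\in R^M$ is an injective affine function of $\theta\in R^k$. Confine $y$ to the image of this function by $M-k$ linear equations. Put

$$t=\frac{1-\sigma}{2M},\qquad \beta=\frac{1-Mt^2}{1+Mt^2},\qquad \gamma=\frac{2t}{1+Mt^2}.$$

Then $\beta^2+M\gamma^2=1$ and $\beta\ge1-2Mt^2>\sigma$. Add a variable $x_0$ and the equation

$$\sigma x_0-\beta|x_0|-\gamma F=0.$$

The coefficients of the absolute values form a unit vector, so the type is as stated. Since $F\ge0$ and $\beta>\sigma$, the system is solvable exactly when $F$ has a zero. ∎

The third construction is the principal one, because it must accommodate many arbitrary positive singular values. We place them as weights along cycles. The variables grow so quickly along each cycle that every weight has a negligible effect, except the one that closes the cycle. That weight is chosen below 1, which allows a plane rotation to cancel it. A second, very small rotation inserts the constraints (6). Neither rotation changes the singular values.

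Let each $W_j$ in (6) have $\alpha^2+1$ elements, with $\alpha$ odd, and let $1\le c\le l$. We use $K=2l+k+c$ unknowns $\theta_j$, indexed by *nodes* of three kinds:

- $2l$ *test nodes*, one for each row of $\hat H=\begin{bmatrix}H\\-H\end{bmatrix}$;
- $k$ *list nodes*, one for each set $W_j$;
- $c$ *anchors*.

Deal the test nodes and then the list nodes in rotation to $c$ cycles, and end each cycle with an anchor. Each cycle has at most $L=\lceil K/c\rceil$ nodes. It begins with a test node, called its *first node*. Write $j^-$ and $j^+$ for the predecessor and successor of $j$ in its cycle, so that the predecessor of a first node is an anchor. The expression $\hat H\theta$ means $\hat H$ applied to the list components of $\theta$.

Put $Z_j(t)=|t|-\frac12$ for a test node and $Z_j(t)=|t|-1$ for an anchor. For a list node with set $\{w_0<\cdots<w_{\alpha^2}\}$, put

$$Z_j(t)=\sum_{i=1}^{\alpha^2}(-1)^{i-1}\big(|t-\hat w_i|-|w_0-\hat w_i|\big).$$

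This function vanishes at $w_0$, and its slope alternates between $-1$ and $1$ at the midpoints. Therefore $Z_j(t)=\pm(t-w)$ on the interval of points nearest to $w\in W_j$, with a sign depending only on $w$. In particular $|Z_j(t)|=\operatorname{dist}(t,W_j)$.

Define $G:R^K\to R^K$ by

$$\begin{array}{ll}
G_j(\theta)=Z_j(\theta_j)&\text{for list nodes and anchors,}\\[2pt]
G_i(\theta)=Z_i(\theta_i)-(\hat H\theta)_i+\Lambda_i(|\theta_{i^-}|-\theta_{i^-})&\text{for test nodes.}
\end{array} \tag{7}$$

Here $\Lambda_i\ge0$ is arbitrary for first nodes and is zero otherwise. Let $\Delta\ge\|H\|_\infty$ be a positive integer, and let the positive integer $\bar w$ bound the absolute values of the elements of all $W_j$. Put

$$\mu=\frac1{8(\Delta+1)(\bar w+2)}.$$

The next lemma shows that $G$ encodes (6) in a way that survives perturbation, whatever the $\Lambda_i$ are.

**Lemma 3** *Let $E:R^K\to R^K$ be continuous, with $\|E(\theta)\|_\infty\le\mu(1+\|\theta\|_\infty)$ for all $\theta$.*

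*(i) If (6) is solvable, then $G(\theta)=E(\theta)$ for some $\theta$ with $\|\theta\|_\infty\le\bar w+1$.*

*(ii) If $\|G(\theta)-E(\theta)\|_\infty\le\mu$ for some $\theta$, then (6) is solvable.*

**Proof:** (i) Let $w$ solve (6). There are signs $\varepsilon_j$ such that $Z_j(t)=\varepsilon_j(t-w_j)$ for $|t-w_j|\le\frac12$. Map $\theta$ to $\tilde\theta$, where

$$\tilde\theta_j=w_j+\varepsilon_jE_j(\theta),\qquad \tilde\theta_j=1+E_j(\theta),\qquad \tilde\theta_i=\tfrac12+(\hat H\tilde\theta)_i+E_i(\theta)$$

for list nodes, anchors and test nodes respectively. On the cube $\|\theta\|_\infty\le\bar w+1$ we have $\|E\|_\infty\le1/(8(\Delta+1))$. Since $\hat Hw=0$, the three kinds of components lie within $\frac18$ of $w_j$, $1$ and $\frac12$. So the cube is mapped into itself, and Brouwer's theorem gives a fixed point. Its test and anchor components are positive, and hence it satisfies $G=E$.

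(ii) Put $\chi=\|G(\theta)\|_\infty$, so that $\chi\le\mu(2+\|\theta\|_\infty)$. Each list component lies within $\chi$ of some $w_j\in W_j$. Each anchor has $|\theta_j|\le1+\chi$. The last term in (7) is nonnegative, so each test node has

$$|\theta_i|\le\tfrac12+(\hat H\theta)_i+\chi.$$

Using this for two opposite rows of $\hat H$ gives $|\theta_i|\le1+2\chi$ and $\|\hat H\theta\|_\infty\le\frac12+\chi$. Thus $\|\theta\|_\infty\le\bar w+2\chi$, and so $\chi\le\mu(\bar w+2)+2\mu\chi$. This yields $\chi\le1/(4(\Delta+1))$. Therefore

$$\|Hw\|_\infty\le\tfrac12+(\Delta+1)\chi\le\tfrac34,$$

and the integer vector $Hw$ is zero. ∎

We now realize a system $G=E$ with prescribed singular values.

**Lemma 4** *In the setting above, let $\Gamma\ge2$ be an integer. Suppose $K$ rationals are given, of which $c$ lie in $[0,1-1/\Gamma]$ and the others in $[1/\Gamma,\Gamma]$. One can construct in polynomial time a rational AVE that is solvable exactly when (6) is, and whose type is as follows: the $\sigma_j$ are the given positive numbers, $q=f$ is the number of given zeros, and $p=g=k(\alpha^2-1)$. For $\alpha=1$ the AVE has the form (2).*

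*If (6) is a sign system and $\Gamma$ is fixed, the construction also gives a number $T=K^{O(1)}2^{O(K/c)}$ with the following properties. When (6) is solvable, the AVE has a solution of norm at most $T$. Otherwise its residual has norm at least $1/T$ at every point.*

**Proof:** Label the given numbers $\sigma_j$ by the nodes, assigning the $c$ distinguished ones to the first nodes.

*Scales.* Put

$$\omega=2\alpha^2\Gamma^2/\mu,\qquad \Omega=\omega^L,\qquad J=K\Delta\Gamma\Omega,\qquad \delta=\frac1{3J^2\Omega\omega}.$$

If node $j$ has position $\pi\in\{1,\ldots,L\}$ in its cycle, let $\lambda_j=\delta\omega^\pi$ for a test node and $\lambda_j=\omega^\pi$ otherwise. Test scales lie in $[\delta,\delta\Omega]$ and the other scales in $[1,\Omega]$. Also $\lambda_{j^-}\le\lambda_j/\omega$ unless $j$ is a first node.

*Variables.* A test node or anchor has one AVE variable $x^j=\lambda_j\theta_j$, and we put $\alpha_j=1$. For a list node put $\alpha_j=\alpha$. It has a block $x^j\in R^{\alpha^2}$, which we confine by $\alpha^2-1$ linear equations to the line

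$$x^j=\lambda_j(\theta_je-\hat w^j)/\alpha,\qquad\theta_j\in R,$$

where $\hat w^j$ is the vector of midpoints of $W_j$. In each block take the unit vectors $u^j=e/\alpha_j$ and $v^j=(1,-1,\ldots,1)'/\alpha_j$. Up to additive constants, $(u^j)'x^j$ and $(v^j)'|x^j|$ are equal to

$$\xi_j:=\lambda_j\theta_j\qquad\text{and}\qquad\eta_j:=\lambda_jZ_j(\theta_j)/\alpha_j^2.$$

Let $\Sigma=\operatorname{diag}(\sigma_j)$, let $\Pi$ be the permutation matrix with $(\Pi\xi)_j=\xi_{j^-}$, and put $\phi=\Sigma\Pi\xi$. Then $\|\phi\|_\infty\le\Gamma\Omega\|\theta\|_\infty$.

*The rotation that closes the cycles.* For each first node $i$, choose rationals $\beta_i,\gamma_i\ge0$ with

$$\beta_i^2+\gamma_i^2=1,\qquad 0\le\sigma_i-\beta_i\le\delta^2.$$

They are found by bisection on $t\in[0,1]$ in $(\beta_i,\gamma_i)=(2t,1-t^2)/(1+t^2)$. Note that $\gamma_i\ge1-\beta_i\ge1/\Gamma$. For the anchor $j=i^-$ put $\gamma_j=\gamma_i$, and put $\gamma_j=1$ for all remaining nodes. Let $Q$ be the orthogonal matrix that acts on each such pair $(i,j)$ by

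$$(Q\eta)_i=\gamma_i\eta_i+\beta_i\eta_j,\qquad (Q\eta)_j=\gamma_i\eta_j-\beta_i\eta_i,$$

and fixes the other coordinates. Put $D_j=\gamma_j\lambda_j/\alpha_j^2$. Then $D_j\ge\delta/\Gamma$ for test nodes and $D_j\ge1/(\Gamma\alpha^2)$ for the others.

*The rotation that inserts the constraints.* For each test node $i$ and list node $j$, put

$$S_{i,j^+}=-S_{j^+,i}=\frac{D_i\hat H_{ij}}{\sigma_{j^+}\lambda_j},$$

and let all other entries of $S$ vanish. The node $j^+$ is not a test node, so this defines a skew-symmetric matrix, and $\sigma_{j^+}\ge1/\Gamma$. We have $\|S\|_\infty\le J\delta\le1$, and

$$(S\phi)_i=D_i(\hat H\theta)_i\quad\text{for every test node }i. \tag{8}$$

The Cayley transform $U=(I-S/2)^{-1}(I+S/2)$ is rational and orthogonal. From $U=I+S(I-S/2)^{-1}$ we get

$$\|U-I\|_\infty\le2J\delta,\qquad\|U-I-S\|_\infty\le J^2\delta^2.$$

*The equation.* Our AVE consists of the linear equations on the blocks and

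$$Q\eta+\zeta-U\Sigma\Pi\xi=0, \tag{9}$$

where $\zeta_i=\beta_i\lambda_{i^-}$ for first nodes and $\zeta_j=0$ otherwise. Equation (9) says that $Q'U\Sigma\Pi\xi-\eta$ is constant. The singular values of $Q'U\Sigma\Pi$ are the given numbers. The normals of the linear equations span the orthogonal complement of the $u^j$. So a singular value decomposition of $Q'U\Sigma\Pi$ puts the system in the form (4), with the stated type. For $\alpha=1$, multiplying (9) by $-Q'$ gives the form (2) and preserves the norm of the residual. All numbers have polynomially many bits.

*Comparison with $G$.* Divide row $j$ of (9) by $D_j$. In the row of a first node $i$, with anchor $j$, the terms $\beta_i\eta_j+\zeta_i-\phi_i$ equal

$$\sigma_i\lambda_j(|\theta_j|-\theta_j)-(\sigma_i-\beta_i)\lambda_j|\theta_j|.$$

Take $\Lambda_i=\sigma_i\lambda_j/D_i$. By (8), the divided system is $G(\theta)-E(\theta)=0$, where $E$ is made up, with signs, of the terms in the following table. Each term is at most $1+\|\theta\|_\infty$ times the bound shown, in absolute value.

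| Row | Term | Bound |
|---|---|---|
| $j$ not a first node | $\phi_j/D_j$ | $\alpha^2\Gamma^2/\omega$ |
| test node $i$ | $((U-I-S)\phi)_i/D_i$ | $J^2\Gamma^2\Omega\delta$ |
| first node $i$, with anchor $j$ | $(\sigma_i-\beta_i)\lambda_j\lvert\theta_j\rvert/D_i$ | $\Gamma\Omega\delta$ |
| list node or anchor $j$ | $((U-I)\phi)_j/D_j$ | $2\alpha^2J\Gamma^2\Omega\delta$ |
| anchor $j$, with first node $i$ | $\beta_i\eta_i/D_j$ | $\Gamma\Omega\delta$ |

In every row the bounds add up to at most $\alpha^2\Gamma^2(1/\omega+3J^2\Omega\delta)=\mu$. Lemma 3 now shows that the AVE is solvable exactly when (6) is.

For a sign system take $\alpha=\bar w=1$ and $\Delta=4$. If $\Gamma$ is fixed, so are $\mu$ and $\omega$. Then $\Omega=2^{O(K/c)}$ and $1/\delta=O(K^2\Omega^3)$. In the solvable case Lemma 3(i) gives $\|x\|\le2\Omega\sqrt K$. In the unsolvable case Lemma 3(ii) shows that the residual has norm at least $\mu\delta/\Gamma$. Take $T=\max\{2\Omega K,\Gamma/(\mu\delta)\}$. ∎

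These constructions together cover every hard type.

**Proposition 1 (Hardness of Every Hard Type)** *There is a polynomial-time algorithm that takes a hard rational type $\tau$ and a partition problem with*

$$1\le h\le\tfrac1{600}\log\Phi(\tau)$$

*items, and returns a rational AVE of type $\tau$ that is solvable exactly when the partition problem is.*

*For the standard form a larger $h$ is allowed. Given any $n$ nonnegative rationals, not all zero and at least one below 1, and $h\le n/2-2$ items, it returns such an equation (2) whose matrix has exactly these singular values.*

**Proof:** Let $a\in R^h$ be the vector of items, and let $\sigma_*$ be a small value of $\tau$. It suffices to build an AVE that can be padded to type $\tau$. Put $z=\min\{q,f\}$.

*Case 1: $z\ge h+2$.* If $s\ge1$, use Lemma 1 with $H=a'$. If $s=0$, then $p\ge1$, and we use $|x|=e$, $a'x=0$. This system has type $(\emptyset;1,h,h-1,0)$.

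*Case 2: $s\ge h+3$.* Use Lemma 4 with $H=a'$ and $\alpha=c=1$. The given numbers are $\sigma_*$ and $h+2$ further values $\sigma_j$. A suitable $\Gamma$ has polynomially many bits.

For the standard form, $s+z=n\ge2h+4$, so one of these two cases holds. This proves the second assertion.

*Case 3: $z\le h+1$ and $s\le h+2$.* We have $\rho\ge\log\Phi\ge600h$ and $s+z\le5h$. By (5), $\min\{p,g\}\ge\rho/2$. Put $\bar d=\min\{d,\rho\}$.

If $\bar d<100$, then $\Phi\le(n+1)^{100}$ and $2^h\le n+1$. Solve the partition problem by enumeration, and return $\sigma_*x-|x|=0$ if it is solvable and $\sigma_*x-|x|=1$ if it is not.

If $\bar d\ge100$, put

$$k=\lfloor\bar d/100\rfloor\ge\bar d/200,\qquad t=\lfloor\log(2\rho/\bar d)\rfloor\ge1.$$

The usual estimate of a binomial sum gives

$$\log\Phi\le\bar d\log(3\rho/\bar d)\le3t\bar d\le600kt,$$

so $h\le kt$. As in [6], we pass from items to lists of sums. Split the items into $k$ groups of at most $t$, and let $W_j$ be the set of signed sums of group $j$. An empty group gives $\{0\}$.

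Let $\alpha$ be the least odd positive integer with $\alpha^2+1\ge2^t$. Then $\alpha^2\le9\cdot2^t$. Enlarge each $W_j$ to $\alpha^2+1$ elements by adding consecutive integers starting at $e'a+1$. These cannot occur in a selection with sum zero. So the partition problem is equivalent to (6) with $H=e'$. Moreover $k\alpha^2\le0.18\rho$, and hence

$$k(2\alpha^2+1)+1\le0.38\rho\le\min\{p,g\}. \tag{10}$$

Since $s+f=d\ge100k$, either $s\ge k+3$ or $f\ge k+1$. In the first event use Lemma 4 with $c=1$, with $\sigma_*$ and with $k+2$ further values $\sigma_j$. In the second use Lemma 2 with $\sigma=\sigma_*$ and $N=\alpha^2$. By (10), either result can be padded to type $\tau$. ∎

**Corollary 1** *Let $\tau_1,\tau_2,\ldots$ be hard rational types with $\log\Phi(\tau_h)=\Theta(h)$.*

*(i) If $\tau_h$ can be written down in time polynomial in $h$, then solvability of AVEs of these types is NP-hard.*

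*(ii) If $\tau_h$ can be written down in time $2^{o(h)}$ and ETH holds, then solvability of AVEs of these types cannot be decided in time $\Phi^{o(1)}$ times a polynomial in the input length.*

**Proof:** For a sufficiently large constant integer $C$, Proposition 1 embeds a partition problem with $h$ items in the type $\tau_{Ch}$. Apply the lower bounds of Section 2. ∎

## 4. Matching Algorithms

We first confirm that the easy types are tractable. The argument is the classical one for monotone complementarity problems [1], adapted to rectangular data.

**Proposition 2 (Easy Types)** *A rational AVE of easy type can be solved, or shown to be unsolvable, in polynomial time.*

**Proof:** If $A=0$, solve the linear system $Bt=b$, $t\ge0$. Otherwise all $\sigma_j\ge1$, and $f=0$ or $q=0$. Consider

$$\min_{x,t}\ \|t\|^2-\|x\|^2\quad\text{such that}\quad Ax+Bt=b,\ \ -t\le x\le t. \tag{11}$$

On the feasible set the objective is nonnegative, and it vanishes exactly when $t=|x|$.

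Let $f=0$. By (4), $Ax+Bt=0$ implies $\|x\|\le\|t\|$. So (11) becomes a convex quadratic program once the equations are eliminated, and it can be solved in polynomial time [9].

Let $q=0$. By (4), $AA'-BB'$ is positive semidefinite. If (11) is infeasible, then (1) is unsolvable. Otherwise the minimum is attained, by the Frank–Wolfe theorem. At a minimizer there are multipliers $y$ and $u,v\ge0$ with

$$(B+A)'y=t-x-2u,\qquad(B-A)'y=t+x-2v,\qquad u'(t+x)=v'(t-x)=0.$$

The inner product of the first two equations gives

$$\|t\|^2-\|x\|^2+4u'v=\|B'y\|^2-\|A'y\|^2\le0.$$

So feasibility of (11) implies solvability of (1).

To find a solution, compute a feasible point $(x^0,t^0)$ and put $C=A^+B$, where $A^+$ is the pseudoinverse. Then $B=AC$ and $\|C\|\le1$. The equation $x+C|x|=x^0+Ct^0$ is solvable by what was just shown, and it falls under the case $f=0$. Multiplying it by $A$ shows that its solutions solve (1). ∎

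For the general algorithm we use the following result [12]. In time $2^{O(r)}n^{O(1)}$ one can construct an *$(n,r)$-universal set*. This is a set of sign vectors of length $n$ that displays every sign pattern on every set of $r$ coordinates.

**Algorithm 1** *If $r\le d$, use linear programming to look for a solution of (1) in each orthant of an $(n,r)$-universal set. If $d<r$, proceed as follows.*

1. *Let $P=\{(x,t)\mid Ax+Bt=b\}$, and stop if it is empty. Let $X$ be its projection on the $x$-space. Choose a set $\mathcal J$ of $g$ indices such that the other columns of $B$ are linearly independent.*
2. *Enumerate the full-dimensional cells into which the hyperplanes $x_j=0$, $j\in\mathcal J$, divide $X$. For each cell let $\varepsilon_j$ be the sign of $x_j$ on it, taking $\varepsilon_j=1$ if $x_j$ vanishes on $X$. Intersect $P$ with the equations $t_j=\varepsilon_jx_j$, $j\in\mathcal J$, and pass the result to Step 3.*
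3. *Discard the current affine space if it is empty. If for some $i$ neither $t_i=x_i$ nor $t_i=-x_i$ holds identically on it, impose each of these in turn and repeat this step. Otherwise use linear programming to look for a point of it with $t\ge0$.*

**Proposition 3 (Upper Bound for All Types)** *Algorithm 1 solves a rational AVE, or shows it to be unsolvable, in time $\Phi^{O(1)}$ times a polynomial in the input length.*

**Proof:** Let $r\le d$. Then $\rho=r$ and $\Phi=2^r$. Within an orthant, (1) is a linear system of rank at most $r$ in the nonnegative variables $|x_i|$. If it is solvable, it has a basic solution with at most $r$ nonzero components. That solution lies in one of the orthants tested.

Let $d<r$. A point found in Step 3 has $t=|x|$. Conversely, let $x$ solve (1). The closed cells cover $X$, so $(x,|x|)$ lies in a space produced by Step 2, and it survives in one branch at each split. This proves correctness.

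The space $X$ has dimension $2n-r-g=d$. Hence $d\le\rho$ and $2^d\le\Phi$. We also have $g\le2n-r$ and $g\le n=p+d\le r+d$, so $g\le\rho+d$. The number of cells is therefore at most

$$\sum_{i\le d}\binom gi\le\sum_{i\le d}\binom{\rho+d}i\le2^d\Phi.$$

Inserting the hyperplanes one at a time lists them with polynomial work per cell. By the choice of $\mathcal J$, $x$ determines $t$ on each space of Step 2, so that space has dimension at most $d$. Every split lowers the dimension, and so Step 3 visits fewer than $2^{d+1}$ nonempty spaces per cell. The total is at most $2\Phi^3$. ∎

Corollary 1 and Proposition 3 identify $\log\Phi$ as the optimal exponent, up to a constant factor, under ETH. Thus the values $\sigma_j$ matter only in deciding whether a type is easy or hard.

## 5. Hardness at Limited Accuracy

With a single small value, Lemma 4 uses an exponentially large range of scales. We now show that high accuracy is necessary for hardness in that case, and we determine how accuracy trades against the number of small values.

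Fix an integer $\Gamma\ge2$. Constants in this section may depend on it. Call a list of singular values *separated* if it lies in

$$\{0\}\cup[1/\Gamma,\,1-1/\Gamma]\cup[1,\Gamma].$$

Let $\nu$ be the number of singular values below 1, zeros included, and put

$$\kappa=\min\{\nu,\operatorname{rank}A\}.$$

For $0<\epsilon\le\frac12$, the *$\epsilon$-problem* for (2) is to accept if there is a solution with $\|x\|\le1$, and to reject if $\|Ax-|x|-b\|>\epsilon$ for all $x$.

**Proposition 4 (Accuracy Tradeoff)**

*(i) For matrices with separated singular values, the $\epsilon$-problem can be solved in time $2^{O(\min\{n,\,\kappa\log(n/\epsilon)\})}$ times a polynomial in the input length.*

*(ii) Given a separated rational list of $n$ values with $\kappa\ge1$, a sign system of size $h\le n/8$ can be reduced in polynomial time to the $\epsilon$-problem for a matrix with exactly these singular values, where $\log(1/\epsilon)=O(h/\kappa+\log n)$.*

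**Proof:** (i) Enumeration of orthants gives the bound $2^n$, and Proposition 2 covers $\kappa=0$. It remains to give algorithms with costs $(n/\epsilon)^{O(\nu)}$ and $(n/\epsilon)^{O(\operatorname{rank}A)}$.

The first places a mesh on the nonconvex directions, following Vavasis [17] and Del Pia [2]. Compute a rational orthogonal $V$ such that the off-diagonal part of $V'A'AV$ has norm at most $\epsilon^2/8$. The classical Jacobi method does this in polynomial time when each rotation is replaced by a sufficiently close rational one; compare [2].

Let $Y$ consist of the columns of $V$ whose diagonal entries in $V'A'AV$ are below $1-\epsilon^2/8$. By Weyl's inequality there are at most $\nu$ of them. The matrix $A'A-I+YY'+\frac{\epsilon^2}4I$ is positive semidefinite, so

$$\psi_y(x)=\|Ax-b\|^2-\|x\|^2+\|Y'x-y\|^2+\tfrac{\epsilon^2}4\|x\|^2$$

is convex. Let $y$ run through a grid of $(n/\epsilon)^{O(\nu)}$ points that comes within $\epsilon/2$ of every point of the unit ball. Minimize $\psi_y$ over the polyhedron $|x|\le Ax-b$, and accept if some minimum is at most $\epsilon^2$.

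A solution with $\|x\|\le1$ has $\psi_y(x)\le\epsilon^2/2$ for some grid point $y$. Conversely, on the polyhedron,

$$\|Ax-b-|x|\|^2\le\|Ax-b\|^2-\|x\|^2\le\psi_y(x),$$

so acceptance implies a residual of at most $\epsilon$.

The second algorithm is dynamic programming with trimming, in the style of [7]. Put $k=\operatorname{rank}A$ and $\epsilon_1=\epsilon/(n+\Gamma+1)$. Take a rational orthogonal basis of the range of $A$, with lengths in $[\frac12,1]$. Use it to form a grid of $(n/\epsilon)^{O(k)}$ points that comes within $\epsilon_1$ of every point of that range with norm at most $\Gamma$.

For each grid point $y$ put $t=(y-b)_+$, and discard it if $\|t\|>2$. Choose the signs of $x_i=\pm t_i$ one coordinate at a time. After step $j$, retain a maximal set of the current choices whose partial sums $\sum_{i\le j}x_iA_{\cdot i}$ are more than $\epsilon_1$ apart. These sums lie in a $k$-dimensional ball of radius $2\Gamma$, so at most $(1+4\Gamma/\epsilon_1)^k$ are retained. By induction, every possible partial sum of length $j$ is within $j\epsilon_1$ of a retained one. Accept if some final vector has residual at most $\epsilon$.

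Suppose $x^*$ is a solution with $\|x^*\|\le1$, and take $y$ within $\epsilon_1$ of $Ax^*$. Then $\|t-|x^*|\|\le\epsilon_1$. Giving $t$ the signs of $x^*$ shows that some final $x$ has $|x|=t$ and $\|Ax-Ax^*\|\le(n+\Gamma)\epsilon_1$. Its residual is at most $\epsilon$.

(ii) Put $c=\min\{\kappa,h\}$. Suppose first that at least $n/2$ of the values are zero. Merge the rows of the sign system into $c$ rows with entries of absolute value $2^{O(h/c)}$, and apply Lemma 1. This uses $c$ positive values and $h+2c\le n/2$ zeros.

Otherwise at least $4h$ of the values are positive. Apply Lemma 4 with $c$ values below 1 and $3h$ further positive values.

In either case, pad with a diagonal block. We obtain an equation (2) and a number $T=n^{O(1)}2^{O(h/c)}$, $T\ge1$. If the sign system is solvable, the equation has a solution of norm at most $T$. If not, all its residuals have norm at least $1/T$. Replace $b$ by $b/T$ and take $\epsilon=1/(2T^2)$. The claim follows from positive homogeneity and $h/c\le h/\kappa+1$. ∎

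Decreasing $\epsilon$ preserves the reduction in (ii). So there is a constant $C$ such that, for $\kappa\ge1$ and $\epsilon\le n^{-C}$, the $\epsilon$-problem for every separated rational list contains the sign systems of size $\Omega(\min\{n,\kappa\log(1/\epsilon)\})$. This matches the exponent in (i) up to a constant factor. In particular, inverse polynomial accuracy is attainable in polynomial time when $\kappa$ is bounded. It is NP-hard along any polynomial-time computable sequence of separated rational lists, one for each $n$, with $\kappa\ge n^{\Omega(1)}$.

## 6. Conclusion and Outlook

The NP-hardness theorem of [10] holds for all rational generalized singular values outside the linear and monotone cases, at a scale measured by $\log\Phi$. For the standard form, a single singular value below 1 in a nonzero matrix already permits hardness with an exponent linear in $n$, under ETH. For separated lists, the number of such values and the rank together govern the accuracy at which this hardness appears.

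Our exponents are determined only up to constant factors, and the best constant may depend on the type. The reductions rotate the two sides of the matrix independently, so they do not classify symmetric matrices with prescribed eigenvalues. It would also be useful to extend Proposition 4 to singular values that approach 0 or approach 1 from below as $n$ grows.
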